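\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\rmax}{R_{\max}}
\newcommand{\vmax}{V_{\max}}

\begin{document}

\title{Optimism without known states\\
A short analysis of the optimistic initial model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimistic initial model (OIM) algorithm of Szita and L\H{o}rincz
explores by acting greedily in an empirical model that contains one
fictitious, highly rewarding transition per state-action pair. We give
a short proof of their main result, that OIM is near-optimal in all but
polynomially many steps. The proof uses three lemmas and one potential
function. We also show that the explicit bound they state is false in
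general, because it omits a necessary logarithm. For their choice of
parameters, our corrected bound has extra logarithms but lower degree
in the number of states, the inverse accuracy and the horizon.
\end{abstract}

\section{Introduction}

A reinforcement learning agent has to try uncertain actions in order to
find good ones. The \emph{optimistic initial model} (OIM) of Szita and
L\H{o}rincz \cite{OIM} achieves this by initialization alone: the agent
pretends that every action has once led to a state of very high value,
and from then on acts greedily.

The main theorem of \cite{OIM} says that this agent makes polynomially
many mistakes. We prove this for the same algorithm and the same
initialization, in every finite MDP. The exact number $T_0$ stated in
\cite{OIM} cannot be proved, since a one-state MDP violates it. Apart
from logarithms our bound is smaller than $T_0$, and we give an explicit
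condition under which it implies $T_0$ itself.

Section~\ref{s:lit} reviews earlier proofs and the ideas we borrow.
Section~\ref{s:alg} recalls the algorithm, and Section~\ref{s:analysis}
states the theorem, which is proved in the Appendix. The counterexample
is in Section~\ref{s:lower}, and Section~\ref{s:summary} concludes. We
first fix the setting.

\subsection{Markov decision processes (MDPs)}

An MDP has finite sets $X$ of states and $A$ of actions, and a discount
rate $\gamma\in[0,1)$. At step $t=0,1,\ldots$ the agent takes action
$a_t$ in state $x_t$. It then observes a reward $r_t\in[0,\rmax^0]$ and
a state $x_{t+1}$, whose joint law given the past depends only on
$(x_t,a_t)$. The optimal value functions $Q^*$ and
$V^*(x)=\max_a Q^*(x,a)$ take values in $[0,B]$, where
\[
  B:=\rmax^0/(1-\gamma).
\]
Let $E_t$ denote expectation given the history up to and including
$a_t$. The Bellman equations give
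$Q^*(x_t,a_t)=E_t[r_t+\gamma V^*(x_{t+1})]$.

\subsection{Measuring exploration}

As is standard for the sample complexity of exploration
\cite{Kakade,MBIE}, we regard the learning algorithm as a
non-stationary policy. Its value at step $t$ is
\[
  J_t:=Q^{\pi^{\rm OIM}}(x_t,a_t)
   =E_t\sum_{j\ge0}\gamma^j r_{t+j}=E_t[r_t+\gamma J_{t+1}].
\]
Step $t$ is a \emph{mistake} if $J_t\le Q^*(x_t,a_t)-\epsilon$. There
are no mistakes when $\epsilon>B$, so we assume $0<\epsilon\le B$. The
permitted failure probability is $\delta\in(0,1)$.

\section{Related literature}\label{s:lit}

\subsection{Proofs based on known states}

Kearns and Singh \cite{E3} call a state \emph{known} once it has been
sampled often enough. A simulation lemma then shows that the agent can
either act near-optimally or soon reach an unknown state. Strehl and
Littman \cite{MBIE} use this scheme for interval estimation. The proof
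in \cite{OIM} follows theirs, and its extension to factored MDPs
\cite{FOIM} has the same structure. We know of no other proof for OIM.
The general theorem of \cite{SLL} does not apply directly, as it
requires a bounded number of value updates. Sharper analyses such as
\cite{Mormax,LH,Dong} concern other algorithms.

\subsection{Inverse-count bonuses}

The fictitious transition acts as a bonus of order $1/N$ after $N$
visits. That such a bonus keeps the values nearly optimistic is the
idea of Lemma~A.5 of \cite{OIM}. Lee and Oh \cite{EQO} develop this
property for episodic problems under the name \emph{quasi-optimism},
using concentration bounds that hold for all $N$ at once. Our
Lemma~\ref{l:opt} proves the former statement in the latter manner.
Discarding error terms below a threshold, so that the rest have a finite
sum, is the clipping idea of Simchowitz and Jamieson \cite{SJ}.

\subsection{Exponential utility}

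Exponential transforms of values come from risk-sensitive control
\cite{HM}, and have been used to design exploration algorithms
\cite{OD,Fei}. Here the transform appears only in the analysis.

\subsection{Multiplicative stability}

Zhang, Ji and Du \cite{ZJD} show that small relative changes in the
transition probabilities cause small relative changes in the value of a
stationary policy, whatever the horizon. Lemma~\ref{l:drift} is a
one-sided statement of this kind for a single observation. We derive it
from the classical decomposition of a trajectory at its first visit to
a state.

\section{Description of the algorithm}\label{s:alg}

\textbf{Counters.} Let $I_t(x,a):=\{s<t:(x_s,a_s)=(x,a)\}$ and
$N_t(x,a):=1+|I_t(x,a)|$. Let $N_t(x,a,y)$ be the number of
$s\in I_t(x,a)$ with $x_{s+1}=y$.

\textbf{Optimistic model.} The model at step $t$ gives equal weight to
$N_t(x,a)$ outcomes of the pair $(x,a)$. These are the observed ones and
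one fictitious transition to an absorbing `Garden of Eden' state $x_E$.
That transition and all later steps pay $\rmax$, for a total of
$\vmax:=\rmax/(1-\gamma)$.

\textbf{Greedy actions.} The optimal values $Q_t$ and
$V_t(x)=\max_aQ_t(x,a)$ of the model satisfy
\begin{equation}\label{e:model}
  N_t(x,a)\,Q_t(x,a)
  =\vmax+\sum_{s\in I_t(x,a)}\bigl(r_s+\gamma V_t(x_{s+1})\bigr).
\end{equation}
In \cite{OIM}, $Q_t$ is stored as a sum $Q^r+Q^e$. The action $a_t$
maximizes $Q_t(x_t,\cdot)$, with ties broken by any fixed rule. Like the
proof in \cite{OIM}, we identify the stored values with the solution of
the model. Remark~\ref{r:plan} allows an approximate solution.

\section{Analysis}\label{s:analysis}

We first compare the two arguments, and then state the result and
evaluate it at the original parameters.

\subsection{Relationship to the original proof}

The proof in \cite{OIM} uses Azuma's inequality and seven further
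lemmas. It involves a set of known pairs, an auxiliary MDP, a simulation
lemma, a truncated horizon, an escape event, and a second algorithm that
stops learning. We need none of these constructions. Instead we follow a
single quantity, the excess of the (transformed) model value over the
real value $J_t$. Optimism makes it large at every mistake, and a
one-step inequality bounds its sum over time.

One difficulty has to be faced by any proof: the model values range up
to $\vmax$, far above $B$. Lemmas~A.3 and~A.8 of \cite{OIM} bound values
by $B$, but are applied to models containing $x_E$. This is how a
dependence on $\vmax$ is lost there. We deal with the large range by
exponentiating the values. This hardly changes values of size $B$, and
it reduces the estimation error to order $1/N$, the order of the bonus.

\subsection{Polynomial-time convergence}

\begin{thm}\label{t:main}
Suppose that OIM is started with
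\begin{equation}\label{e:hyp}
  \vmax\ge\frac{12B^2}{\epsilon(1-\gamma)}\ln\frac{3|X||A|}{\delta},
\end{equation}
and put
\[
  \eta:=\frac{\epsilon(1-\gamma)}{12\vmax},\qquad
  \ell:=\ln\frac{9|X||A|}{\delta\eta}.
\]
With probability at least $1-\delta$, it makes at most
$T:=3|X|^2|A|\ell^2/(2\eta)$ mistakes.
\end{thm}

Write $h:=1/(1-\gamma)\ge1$ and $\rho:=B/\epsilon\ge1$. In this
notation, Theorem~4.1 of \cite{OIM} sets
\begin{gather*}
  m:=\frac{72|X|^2\max\{1,\rmax^0\}^2(1-\gamma+\rmax^0)^2}
          {\epsilon^2(1-\gamma)^4}\ln\frac8\delta,\\
  L:=\ln\frac{2|X||A|m}{\delta},\qquad
  \rmax:=\frac{12(\rmax^0)^2L}{\epsilon(1-\gamma)^3},
\end{gather*}
and claims at most $T_0:=12\,m|X||A|h\rho\ln(6\rho)\ln(4/\delta)$
mistakes.\footnote{This is of order $(1-\gamma)^{-6}$. The power
$(1-\gamma)^{-4}$ in Remarks~A.10 and~B.9 of \cite{OIM} is a slip in the
substitution, and Proposition~\ref{p:lower} rules it out.}

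\begin{cor}\label{c:orig}
With this $\rmax$, the number of mistakes is, with probability at least
$1-\delta$, at most
\[
  \frac{864\,|X|^2|A|(\rmax^0)^2L^3}{\epsilon^2(1-\gamma)^5}
  \;\le\;\frac{L^3}{|X|\rho\Lambda}\,T_0,
  \qquad\text{where }\Lambda:=\ln(6\rho)\ln\frac8\delta\ln\frac4\delta .
\]
In particular, the bound $T_0$ holds as stated whenever
$L^3\le|X|\rho\Lambda$.
\end{cor}

For any given MDP and $\delta$, the last condition holds for all small
enough $\epsilon$. For example, with $|X|=10$, $|A|=4$, $\rmax^0=1$,
$\gamma=0.95$, $\epsilon=0.1$ and $\delta=0.05$, the new bound is below
$T_0/7$. The next section shows that some condition is necessary.

\section{A one-state example}\label{s:lower}

Optimism takes time to wear off, so the number of mistakes must grow
with $\vmax$.

\begin{prop}\label{p:lower}
Let $\epsilon\le\gamma B/2$, $\vmax>B$ and $|A|\ge6$. There is a
deterministic one-state MDP on which OIM makes at least $(|A|-5)n-6h$
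mistakes, where
\[
  n:=\left\lfloor\frac{\gamma(\vmax-B)}{4\epsilon(1-\gamma)}\right\rfloor .
\]
\end{prop}

\begin{proof}
Action $a$ pays $\rmax^0-c_a$. One good action has $c_a=0$, and the
other, bad, actions have $c_a=c:=2\epsilon(1-\gamma)/\gamma\le\rmax^0$.
Put $W:=\vmax-B$, so that $nc\le W/2$. If $a$ has been played $n_a$
times, then by (\ref{e:model}) the inequality $Q_t(a)\le V_t$ rearranges
to
\[
  \frac{W-n_ac_a}{1+n_a/h}\le V_t-B,
\]
with equality exactly for greedy actions. So OIM maximizes the left-hand
side.

During the first $\tau:=(|A|-1)n$ steps some bad action has $n_a\le n$,
so the maximum is at least $W/(2+2n/h)$. The good action can therefore
be chosen only while its count is at most $2n+h$. It is played at most
$2n+h+1$ times in these steps.

Now $Q^*(a_t)-J_t=2\epsilon(1-G_t)$, where
\[
  G_t:=(1-\gamma)\sum_{s>t}\gamma^{s-t-1}\mathbf 1\{a_s\text{ is good}\}.
\]
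Each good step $s<\tau$ contributes at most $1$ to $\sum_{t<\tau}G_t$,
and the steps $s\ge\tau$ together contribute at most $h$. The sum is thus
at most $2n+3h$. A step that is not a mistake has $G_t>1/2$, so there are
at most $4n+6h$ such steps among the first $\tau$.
\end{proof}

Take $\rmax^0=1$, $\gamma=\epsilon=\delta=1/2$ and the $\rmax$ of
\cite{OIM}, and let $|A|\to\infty$. Since $m$ does not depend on $|A|$,
the claimed bound $T_0$ is linear in $|A|$. But $\vmax$ grows like
$\ln|A|$, so OIM makes $\Omega(|A|\ln|A|)$ mistakes with certainty.
Hence the stated bound is false, although this example violates it only
for extremely large $|A|$. The same argument applies to the rescaled
version, Theorem~B.8 of \cite{OIM}.

More generally, take $\gamma\ge1/2$ and small $\epsilon$. With the
$\rmax$ of Corollary~\ref{c:orig}, the proposition gives
$\Omega\bigl(|A|(\rmax^0)^2L/(\epsilon^2(1-\gamma)^5)\bigr)$ mistakes.
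The corollary is therefore tight in $|A|$, $\epsilon$ and $\gamma$ up to
a factor $O(L^2)$.

\section{Summary of the results}\label{s:summary}

We proved that OIM, with its original initialization, makes polynomially
many mistakes, without dividing the state-action pairs into known and
unknown ones. Apart from logarithms, the bound improves on the original
by a factor $|X|\rmax^0/(\epsilon(1-\gamma))$. The original expression
$T_0$ is valid when $L^3\le|X|\rho\Lambda$ and false in general. We have
not determined the exact set of parameters for which it is valid.

\appendix

\section{Proof of polynomial-time convergence}

Dividing all rewards, $\rmax$ and $\epsilon$ by $\vmax$ changes neither
the mistakes nor $\eta$. So in proving Theorem~\ref{t:main} we take
$\vmax=1$. Then $\epsilon(1-\gamma)=12\eta$, and (\ref{e:hyp}) reads
\begin{equation}\label{e:hyp1}
  B^2\ln(3|X||A|/\delta)\le\eta .
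\end{equation}
Hence $B^2\le\eta\le B/12$, which gives $B\le1/12$, $\eta\le1/144$ and
$\ell\ge7$. All model values lie in $[0,1]$.

We use two classical facts.

\textbf{Hoeffding's lemma} \cite{Hoeffding}. If $D$ has mean zero and
lies in an interval of length $B$, then
$Ee^{\theta D}\le e^{\theta^2B^2/8}$ for all real $\theta$.

\textbf{Ville's inequality} \cite{Ville}. Let $Z_s>0$ be determined by
the history up to $a_{s+1}$, with $E_sZ_s\le1$, and let $0<p<1$. With
probability at least $1-p$, we have $\sum_{s<t}\ln Z_s\le\ln(1/p)$ for
all $t$.

When we specify $Z_s$ only at certain steps, it equals $1$ at the others.

The first lemma says that the model stays nearly optimistic (compare
\cite[Lemma~A.5]{OIM} and \cite{EQO}).

\begin{lem}\label{l:opt}
With probability at least $1-\delta/3$, we have
$V_t(x)\ge V^*(x)-\epsilon/12$ for all $t$ and $x$.
\end{lem}

\begin{proof}
Let $D_s:=Q^*(x_s,a_s)-r_s-\gamma V^*(x_{s+1})$ and $\theta:=8\eta/B^2$.
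At the visits to a fixed pair $(x,a)$, take $Z_s:=e^{\theta(D_s-\eta)}$.
Hoeffding's lemma gives $E_sZ_s\le1$. By Ville's inequality, a union
bound over pairs and (\ref{e:hyp1}), with probability at least
$1-\delta/3$,
\[
  \sum_{s\in I_t(x,a)}(D_s-\eta)\le\frac1\theta\ln\frac{3|X||A|}{\delta}
  \le\frac18\qquad\text{for all }t,x,a.
\]
Fix $t$, and suppose that $V^*-V_t$ has its maximum $\Delta>0$ at $x$.
Let $a$ be optimal at $x$ in the true MDP, and let $N:=N_t(x,a)$. By
(\ref{e:model}) and $V^*(x)\le7/8$,
\[
  NV_t(x)\ge1+\sum_{s\in I_t(x,a)}\bigl(V^*(x)-D_s-\gamma\Delta\bigr)
  \ge N\bigl(V^*(x)-\eta-\gamma\Delta\bigr).
\]
Thus $\Delta\le\eta+\gamma\Delta$, that is, $\Delta\le\epsilon/12$.
\end{proof}

The second lemma bounds the model value from above by an exponential
average over the \emph{true} next step.

\begin{lem}\label{l:exp}
Let $n_t:=N_t(x_t,a_t)$. With probability at least $1-\delta/3$, for
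all $t$,
\begin{equation}\label{e:exp}
  V_t(x_t)\le\ln E_t\,e^{r_t+\gamma V_t(x_{t+1})}+\eta+\frac{|X|\ell}{n_t}.
\end{equation}
\end{lem}

\begin{proof}
For $f:X\to[0,\infty)$ let $\Psi_{x,a}(f):=\ln Ee^{r+\gamma f(y)}\ge0$,
where $(r,y)$ is a true outcome of $(x,a)$. At the visits to $(x,a)$,
take $\ln Z_s:=r_s+\gamma f(x_{s+1})-\Psi_{x,a}(f)$, so that $E_sZ_s=1$.
Apply Ville's inequality to every pair and every $f$ with values in the
grid $\{\eta,2\eta,\ldots,\lceil1/\eta\rceil\eta\}$. With probability at
least $1-\delta/3$, for all $t,x,a$ and all such $f$,
\[
  \sum_{s\in I_t(x,a)}\bigl(r_s+\gamma f(x_{s+1})-\Psi_{x,a}(f)\bigr)
  \le\ln\frac{3|X||A|\lceil1/\eta\rceil^{|X|}}{\delta}\le|X|\ell-1,
\]
where we used $3e\lceil1/\eta\rceil\le9/\eta$. Choose $f$ on the grid with
$V_t\le f\le V_t+\eta$. Then (\ref{e:model}) at the greedy pair
$(x_t,a_t)$ gives
\[
  n_tV_t(x_t)\le(n_t-1)\Psi_{x_t,a_t}(f)+|X|\ell
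  \le n_t\bigl(\Psi_{x_t,a_t}(V_t)+\eta\bigr)+|X|\ell. \qedhere
\]
\end{proof}

The third lemma is deterministic. It says that seeing a familiar
transition again cannot lower the values much (compare \cite{ZJD}).

\begin{lem}\label{l:drift}
Let $k_t:=N_{t+1}(x_t,a_t,x_{t+1})\ge1$. Then
$V_{t+1}(z)\ge V_t(z)-1/(k_t+1)$ for all $z\in X$.
\end{lem}

\begin{proof}
Let $\pi$ be a deterministic greedy policy of $Q_t$ with
$\pi(x_t)=a_t$. Run it in the model from $z$, and let
$\sigma\in\{0,1,\ldots,\infty\}$ be the first time it is at $x_t$. Let
$u(z)\ge0$ be the expected discounted reward before $\sigma$, and let
$d(z):=E\gamma^\sigma\in[0,1]$. The models at steps $t$ and $t+1$ differ
only at $(x_t,a_t)$, so they have the same $u$ and $d$. In either model
the value of $\pi$ satisfies
\[
  U(z)=u(z)+d(z)U(x_t),\qquad
  U(x_t)=\frac{1+\sum_s\bigl(r_s+\gamma u(x_{s+1})\bigr)}
              {1+\sum_s\bigl(1-\gamma d(x_{s+1})\bigr)},
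\]
where $s$ runs over the recorded visits to $(x_t,a_t)$. The second
formula comes from substituting the first into the Bellman equation of
$\pi$ at $x_t$, which has the form (\ref{e:model}).

The new observation does not decrease the numerator. It adds
$q:=1-\gamma d(x_{t+1})\in(0,1]$ to the denominator, which was already at
least $1+(k_t-1)q\ge k_tq$. So $U(x_t)$, and with it every $U(z)$,
retains at least a fraction $k_t/(k_t+1)$ of its value. Before the
observation $U=V_t\le1$, and after it $U\le V_{t+1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $\phi(z):=e^z-1$ and $v_t:=V_t(x_t)$. Writing $z^+:=\max\{z,0\}$,
define the potential
\[
  Y_t:=\bigl(\phi(v_t)-J_t-\epsilon/2\bigr)^+\in[0,2].
\]
On the event of Lemma~\ref{l:opt} we have
$\phi(v_t)\ge v_t\ge Q^*(x_t,a_t)-\epsilon/12$. So $Y_t\ge5\epsilon/12$
at a mistake, that is,
\begin{equation}\label{e:mistake}
  (1-\gamma)Y_t\ge5\eta\qquad\text{at every mistake.}
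\end{equation}
It remains to bound $\sum_tY_t$.

\textbf{One step.} The function $\phi$ is convex, and $\phi(z)\le z+z^2$
on $[0,1]$. Since $r_t/(1-\gamma)\le B$ and $B^2\le\eta$, for every $v$,
\[
  \phi(r_t+\gamma v)
  \le(1-\gamma)\,\phi\Bigl(\frac{r_t}{1-\gamma}\Bigr)+\gamma\phi(v)
  \le r_t+\eta+\gamma\phi(v).
\]
Also, $\phi$ is increasing and $e$-Lipschitz on $(-\infty,1]$. At a step
where (\ref{e:exp}) holds, these facts and Lemma~\ref{l:drift} give
\begin{align*}
  \phi(v_t)
  &\le E_t\,\phi\bigl(r_t+\gamma V_t(x_{t+1})\bigr)
        +e\eta+\frac{e|X|\ell}{n_t}\\
  &\le E_t\Bigl[r_t+\gamma\phi(v_{t+1})+4\eta
        +\frac{e|X|\ell}{n_t}+\frac{e}{k_t+1}\Bigr].
\end{align*}
Subtract $J_t=E_t[r_t+\gamma J_{t+1}]$ and
$\epsilon/2=\gamma\epsilon/2+6\eta$, and take positive parts. With
$g(z):=\min\{2,(z-\eta)^+\}$, we obtain
\begin{equation}\label{e:step}
  Y_t\le E_t[\gamma Y_{t+1}+b_t],\qquad
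  b_t:=g\Bigl(\frac{e|X|\ell}{n_t}\Bigr)+g\Bigl(\frac{e}{k_t+1}\Bigr).
\end{equation}
The cap at $2$ does no harm. The second term of $b_t$ never reaches it.
The first is known at step $t$, and if it reaches the cap, then
(\ref{e:step}) holds because $Y_t\le2$.

\textbf{The total error.} For any $c>0$,
\[
  \sum_{n\ge1}g(c/n)=\int_0^2\#\{n\ge1:c/n>\eta+z\}\,dz
  \le c\ln(1+2/\eta)\le c(\ell-1).
\]
The count $n_t$ takes each value at most once per pair $(x,a)$, and
$k_t$ takes each value at most once per triple $(x,a,y)$. So on every
trajectory,
\begin{equation}\label{e:budget}
  \sum_tb_t\le e|X|^2|A|(\ell+1)(\ell-1)\le e|X|^2|A|\ell^2 .
\end{equation}

\textbf{Summing over time.} Let $w_t:=12-\gamma Y_{t+1}-b_t\in[6,12]$.
Whether (\ref{e:exp}) holds at step $t$ is known at that step. When it
does, take $Z_t:=w_t/(12-Y_t)$, so that $E_tZ_t\le1$ by (\ref{e:step}).
Apply Ville's inequality with $p=\delta/3$. With probability at least
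$1-\delta$, its conclusion holds together with those of
Lemmas~\ref{l:opt} and~\ref{l:exp}. Then for every $n$,
\[
  \sum_{t<n}\ln\frac{w_t}{12-Y_{t+1}}
  =\sum_{t<n}\ln Z_t+\ln\frac{12-Y_0}{12-Y_n}
  \le\ln\frac3\delta+\ln\frac{12}{10}\le\ell .
\]
On the other hand, $\ln z\ge1-1/z$ gives
\[
  \ln\frac{w_t}{12-Y_{t+1}}\ge\frac{(1-\gamma)Y_{t+1}-b_t}{w_t}
  \ge\frac{(1-\gamma)Y_{t+1}}{12}-\frac{b_t}{6}.
\]
Hence $(1-\gamma)\sum_{t\ge1}Y_t\le2\sum_tb_t+12\ell$. Counting step $0$
separately and using (\ref{e:mistake}), (\ref{e:budget}) and $\ell\ge7$,
the number of mistakes is at most
\[
  1+\frac{2e|X|^2|A|\ell^2+12\ell}{5\eta}
  \le\frac{3|X|^2|A|\ell^2}{2\eta}. \qedhere
\]
\end{proof}

We now return to the original units.

\begin{rem}\label{r:plan}
The theorem is unchanged if the actions only satisfy
$Q_t(x_t,a_t)\ge V_t(x_t)-\epsilon(1-\gamma)/120$. The term $\eta$ in
(\ref{e:exp}) becomes $1.1\eta$, and still $1+1.1e\le4$. If $a_t$ is not
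greedy, then greedy policies do not use the updated pair, so
$V_{t+1}\ge V_t$ and Lemma~\ref{l:drift} remains true. Thus any planner
that computes $Q_t$ to within $\epsilon(1-\gamma)/240$ may be used.
\end{rem}

\section{Substituting the original parameters}

\begin{proof}[Proof of Corollary~\ref{c:orig}]
We have $m\ge m_0:=72|X|^2\rho^2h^2\ln(8/\delta)$. Therefore
\[
  T_0\ge864\,|X|^3|A|\rho^3h^3\Lambda
  \qquad\text{and}\qquad
  e^L\ge299\,|X||A|\rho^2h^2/\delta .
\]
So $\vmax=12B^2h^2L/\epsilon$ satisfies (\ref{e:hyp}), and
$1/\eta=144\rho^2h^3L$. Moreover,
\[
  e^\ell=1296\,|X||A|\rho^2h^3L/\delta\le e^{3L/2}L\le e^{2L}.
\]
Thus $\ell\le2L$ and $T\le864\,|X|^2|A|\rho^2h^3L^3$, which gives both
claims.
\end{proof}

Theorem~B.8 of \cite{OIM}, rewritten for an absolute tolerance
$\epsilon$, uses $m_0$ in place of $m$ and takes
$\vmax=12B^2hL/\epsilon$. This also satisfies (\ref{e:hyp}). The same
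calculation gives Corollary~\ref{c:orig} for that version, with both
bounds multiplied by $1-\gamma$.

\end{document}
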